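# Exact conditions for redundant objectives in convex and quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder, Gerlach and Kugelmann showed that objectives can be removed from a multiobjective problem if they are suitable monotone functions of the retained objectives on the whole feasible set. We give conditions that are checked only at the weakly efficient solutions of the reduced problem. Let the feasible set be closed and convex, and let the objectives be continuous with bounded sublevel sets. For strictly quasiconvex objectives, redundancy holds if and only if certain finite simplicial complexes are acyclic at each of these solutions. For convex objectives we characterize proper redundancy by directional derivatives, provided that a single objective is removed or a retained one is strictly convex. For unconstrained, differentiable and strictly convex problems, the three concepts of redundancy coincide and are equivalent to a cone condition on the gradients along the reduced efficient set. The conditions do not imply order-redundancy.

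**Keywords:** multiobjective optimization, objective redundancy, nonessential objectives, proper efficiency, quasiconvexity

**Mathematics subject classifications (MSC 2020):** 90C25, 90C26, 90C29

## 1 Introduction

The effort of solving a multiobjective optimization problem grows quickly with the number of objectives. One therefore wants to know whether some of them can be dropped without changing the solutions. The answer depends on the solution concept. We consider weakly efficient, efficient and properly efficient solutions, the latter in the sense of Geoffrion [10]; see [5] for an introduction.

For linear problems, Gal and Leberling [8] showed that a nonnegative combination of the other objectives is redundant; see [16] for a recent development. Nonlinear problems are treated in [18, 22]. The starting point of our work is the paper of Eichfelder, Gerlach and Kugelmann [6], in which each removed objective is a function of the retained ones. If these functions are strictly monotone, monotone, or monotone and Lipschitz continuous on suitable sets, then the weakly efficient, efficient, or properly efficient solutions are preserved, respectively [6, Theorems 5.7–5.9]. These hypotheses also preserve the order between any two feasible points, a stronger property studied in [4] and called order-redundancy in [6]. Conditions that avoid this are asked for in [6, Section 7].

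Some necessary and sufficient conditions are available. Those of Malinowska [17] concern one objective of a convex problem. In the linear form given in [19, Theorem 3.2], they include a dominance condition at every feasible point outside the reduced efficient set. Karzand [15] characterizes the linear maps that preserve the efficient points of a polyhedron through its normal fan, and also treats smooth convex bodies. Transformations of the image space that preserve (proper) efficiency are studied in [20, 23]. The topology of efficient sets and their relation to subproblems are the subject of [2, 9, 11]. To our knowledge, none of these works gives a criterion for nonlinear objectives that is confined to the solutions of the reduced problem.

We give such criteria for continuous objectives with bounded sublevel sets on a closed convex set. They are exact for (weak) redundancy if the objectives are strictly quasiconvex. They are exact for (proper) redundancy if the objectives are convex and either one objective is removed or a retained one is strictly convex. We also derive simple first-order conditions which, for convex problems of this class, are weaker than the hypotheses of [6, Theorems 5.8 and 5.9]. For unconstrained, differentiable and strictly convex problems they are necessary as well.

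Section 2 fixes the notation and recalls two topological tools. The characterizations are proved in Section 3. Section 4 contains the sufficient conditions, including an elementary extension of [6, Theorem 5.9] that needs no convexity. Section 5 treats the differentiable case, and Section 6 concludes.

## 2 Notation and basic concepts

Throughout, $X\subseteq\mathbb R^n$ is nonempty, $f\colon\mathbb R^n\to\mathbb R^m$, and $[m]:=\{1,\dots,m\}$. The set $K$ with $\emptyset\ne K\subsetneq[m]$ indexes the removed objectives, and $P:=[m]\setminus K$ the retained ones. For nonempty $I\subseteq[m]$, we write $v_I$ and $f_I$ for the components with indices in $I$. Inequalities between vectors are componentwise. For a vector $v$ we put
$$\operatorname{loss}(v):=\max\{0,\max_i v_i\},\qquad \operatorname{gain}(v):=\operatorname{loss}(-v).$$

**Definition 2.1.** *A point $x\in X$ is weakly efficient for $f$ if no $z\in X$ satisfies $f(z)<f(x)$. It is efficient if no $z\in X$ satisfies $f(z)\le f(x)$ and $f(z)\ne f(x)$. It is properly efficient if there is $M>0$ with*
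$$\operatorname{gain}(f(z)-f(x))\le M\operatorname{loss}(f(z)-f(x))\quad\text{for all }z\in X. \tag{1}$$
*The corresponding sets are $\mathcal E_{\rm w}(f)\supseteq\mathcal E(f)\supseteq\mathcal E_{\rm p}(f)$. We call $f_K$ weakly redundant, redundant, or properly redundant if $\mathcal E_{\rm w}(f_P)=\mathcal E_{\rm w}(f)$, $\mathcal E(f_P)=\mathcal E(f)$, or $\mathcal E_{\rm p}(f_P)=\mathcal E_{\rm p}(f)$, respectively.*

Condition (1) restates Geoffrion's definition, and the redundancy concepts are those of [6]. We abbreviate
$$W:=\mathcal E_{\rm w}(f_P).$$

A function $g$ on a convex set $X$ is *explicitly quasiconvex* if it is quasiconvex and $g(z)<g(x)$ implies $g(x+s(z-x))<g(x)$ for all $s\in(0,1]$. It is *strictly quasiconvex* if $g(x+s(z-x))<\max\{g(x),g(z)\}$ for all $x\neq z$ and $s\in(0,1)$. Convex functions and strictly quasiconvex functions are explicitly quasiconvex.

**Assumption 2.2.** *The set $X$ is closed and convex. Each $f_i$ is continuous and explicitly quasiconvex on $X$, and its sublevel sets in $X$ are bounded.*

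Under this assumption, each $\mathcal E_{\rm w}(f_I)$ is nonempty and closed. It is also bounded, since it lies in $\bigcup_{i\in I}\{x\in X\mid f_i(x)\le f_i(x^0)\}$ for any $x^0\in X$. These sets increase with $I$. If all objectives are strictly quasiconvex, then $\mathcal E_{\rm w}(f_I)=\mathcal E(f_I)$, as one sees by passing to midpoints.

We call $f$ *convex* if every $f_i$ is convex on $\mathbb R^n$. In this case $f'(x;d)$ denotes the vector of one-sided directional derivatives. If also $X$ is convex, then $x\in\mathcal E_{\rm p}(f)$ if and only if there is $M>0$ with
$$\operatorname{gain}(f'(x;d))\le M\operatorname{loss}(f'(x;d))\quad\text{for all }d\in X-x. \tag{2}$$
Indeed, (2) follows from (1) with $z=x+sd$ on dividing by $s\to0^+$. The converse follows from $f'(x;d)\le f(x+d)-f(x)$, because gain is nonincreasing and loss is nondecreasing.

A *complex* on $P$ is a possibly empty family $\mathcal L$ of subsets of $P$ that is closed under taking subsets. For $j\ge0$, let $C_j(\mathcal L)$ be the real vector space with basis $\{e_I\mid I\in\mathcal L,\ |I|=j\}$. Put $\partial e_\emptyset:=0$ and
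$$\partial e_I:=\sum_{r=0}^{j-1}(-1)^r e_{I\setminus\{i_r\}}\quad\text{for }I=\{i_0<\dots<i_{j-1}\}.$$
The complex is *acyclic* if $\ker\partial=\operatorname{im}\partial$, which is a rank condition on finitely many matrices. The empty family is acyclic, while $\{\emptyset\}$ is not. Every *cone* is acyclic, where $\mathcal L$ is a cone if some $i\in P$ satisfies $I\cup\{i\}\in\mathcal L$ for all $I\in\mathcal L$.

**Definition 2.3.** *For $x\in X$ and nonempty $J\subseteq K$ let*
$$\mathcal L_J(x):=\{I\subseteq P\mid x\notin\mathcal E_{\rm w}(f_{I\cup J})\}.$$
*We say that* (AC) *holds at $x$ if $\mathcal L_J(x)$ is acyclic for every nonempty $J\subseteq K$.*

Thus $\mathcal L_J(x)$ lists the groups of retained objectives that can be improved at $x$ together with $f_J$. For convex $f$ and $X$, we have $I\in\mathcal L_J(x)$ exactly if some $d\in X-x$ satisfies $f_{I\cup J}'(x;d)<0$. In that case (AC) is a first-order condition.

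We use Cellina's approximate selection theorem [1, Section 1.12] and the nerve theorem [12, Corollary 4G.3] in the following forms.

**Lemma 2.4.** *(i) Let $Y\subseteq\mathbb R^\ell$ be compact, let $X$ be convex, and let $S\colon Y\rightrightarrows X$ have nonempty convex values and a compact graph. For every $\varepsilon>0$ there is a continuous map $Y\to X$ whose graph lies in the $\varepsilon$-neighbourhood of the graph of $S$.*

*(ii) Let $G_i$, $i\in P$, be convex and relatively open subsets of a nonempty convex set $Q\subseteq\mathbb R^n$. The complex $\{I\subseteq P\mid Q\cap\bigcap_{i\in I}G_i\neq\emptyset\}$ is acyclic if and only if $\bigcup_{i\in P}G_i$ is nonempty and has vanishing reduced real singular homology.*

## 3 Necessary and sufficient conditions for redundancy

The main difficulty is to exclude efficient solutions of $f$ outside $W$ while using information only at points of $W$. We start with a lemma of Knaster–Kuratowski–Mazurkiewicz type. Its proof combines standard devices, namely the Čech–de Rham construction [3] and the Hopf trace formula. See [7, 14] for related fixed point arguments, and [11] for parametrizations of efficient sets by a simplex.

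**Lemma 3.1.** *Let Assumption 2.2 hold. For each $x\in W$ let $\mathcal L(x)$ be a nonempty acyclic complex on $P$. Suppose that $\{x\in W\mid I\in\mathcal L(x)\}$ is open in $W$ for every $I\subseteq P$. Then there are a nonempty $I\subseteq P$ and $x\in\mathcal E_{\rm w}(f_I)$ with $I\in\mathcal L(x)$.*

*Proof.* The sets $B_I:=\{x\in W\mid I\notin\mathcal L(x)\}$ are compact, and $B_\emptyset=\emptyset$. Assume that the claim fails, so that $\mathcal E_{\rm w}(f_I)\subseteq B_I$ for all nonempty $I\subseteq P$. Write $C_j:=C_j(2^P)$ and $p:=|P|$.

*Step 1: differential forms.* We consider smooth differential forms $\eta=\sum_{|I|=j}\eta_Ie_I$ with values in $C_j$, defined on a neighbourhood of $W$ in $\mathbb R^n$. Equations between them are meant to hold near $W$. The operator $\partial$ acts on the values and commutes with the exterior derivative $\mathrm d$. Call $\eta$ *admissible* if each $\eta_I$ vanishes on a neighbourhood of $B_I$. In this case $\mathrm d\eta$ is admissible too.

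We claim that every admissible $\eta$ with $\partial\eta=0$ equals $\partial\omega$ for some admissible $\omega$. For $x\in W$ choose an open ball $U_x$ around $x$ in the domain of $\eta$ such that

- $\partial\eta=0$ on $U_x$,
- $\eta_I=0$ on $U_x$ for all $I\notin\mathcal L(x)$,
- $U_x\cap B_I=\emptyset$ for all $I\in\mathcal L(x)$.

On $U_x$, the form $\eta$ takes values in $C_j(\mathcal L(x))\cap\ker\partial$. By acyclicity, there is a linear map $c_x$ from this space to $C_{j+1}(\mathcal L(x))$ with $\partial c_x=\mathrm{id}$. Choose finitely many points $x^\alpha\in W$ and smooth functions $\theta_\alpha$ with compact support in $U_{x^\alpha}$ whose sum is $1$ near $W$. Then $\omega:=\sum_\alpha\theta_\alpha c_{x^\alpha}(\eta)$ satisfies $\partial\omega=\eta$. Only terms with $I\in\mathcal L(x^\alpha)$ contribute to $\omega_I$, and their supports miss $B_I$. This proves the claim.

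The constant $0$-form $e_\emptyset$ is admissible. Applying the claim repeatedly, we obtain admissible $q$-forms $\omega^q$ with values in $C_{q+1}$ such that
$$\partial\omega^0=e_\emptyset,\qquad \partial\omega^q=\mathrm d\omega^{q-1}\quad(1\le q\le p-1). \tag{3}$$
The induction continues because $\partial\,\mathrm d\omega^{q}=\mathrm d\,\partial\omega^{q}=0$. Choose $\delta>0$ such that (3) holds on the $\delta$-neighbourhood of $W$ and each $\omega_I^{|I|-1}$ vanishes on the $\delta$-neighbourhood of $B_I$.

*Step 2: a map of the simplex.* Let $\Delta:=\{t\in\mathbb R_+^P\mid\sum_it_i=1\}$, and let $\Delta_I$ be the face spanned by the vertices in $I$. Fix $c<\min_{i\in P}\min_Xf_i$ and put
$$S(t):=\operatorname*{argmin}_{x\in X}\ \max_{i\in P}t_i(f_i(x)-c).$$
These sets are nonempty and convex, and $S(t)\subseteq\mathcal E_{\rm w}(f_I)$ for $t\in\Delta_I$. The graph of $S$ is closed and lies in $\Delta\times W$, so it is compact.

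Let $\sigma_\nu$ be a map given by Lemma 2.4 (i) for $\varepsilon=1/\nu$. For some $\nu$ we have $\operatorname{dist}(\sigma_\nu(t),\mathcal E_{\rm w}(f_I))<\delta/2$ for all nonempty $I$ and all $t\in\Delta_I$. Otherwise a subsequence would produce $I$, $t\in\Delta_I$ and $x\in S(t)\setminus\mathcal E_{\rm w}(f_I)$. Approximating $\sigma_\nu$ uniformly by a polynomial map, we obtain a smooth $\xi\colon\Delta\to\mathbb R^n$ with
$$\operatorname{dist}(\xi(t),B_I)<\delta\quad\text{for all nonempty }I\subseteq P\text{ and }t\in\Delta_I. \tag{4}$$

*Step 3: traces.* Orient each $\Delta_I$ by the order of its vertices. Define linear maps $\Phi_j\colon C_j\to C_j$ by
$$\Phi_0(e_\emptyset):=e_\emptyset,\qquad\Phi_{|I|}(e_I):=\int_{\Delta_I}\xi^*\omega^{|I|-1}\quad(I\ne\emptyset).$$
By (3) and Stokes' theorem, $\partial\Phi_j=\Phi_{j-1}\partial$ for $j\geq1$. Let $\tau_j$ be the trace of $\Phi_j$ on $C_j\cap\ker\partial$, with $\tau_{-1}:=0$. Since $2^P$ is acyclic, we have $\operatorname{tr}\Phi_j=\tau_j+\tau_{j-1}$ and $\tau_p=0$. Hence $\sum_{j=0}^p(-1)^j\operatorname{tr}\Phi_j=0$.

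On the other hand, $\operatorname{tr}\Phi_0=1$. For $I\neq\emptyset$, the coefficient of $e_I$ in $\Phi_{|I|}(e_I)$ vanishes by (4). So the alternating sum equals $1$, a contradiction. □

This allows us to pass from $W$ to the whole feasible set.

**Lemma 3.2.** *Let Assumption 2.2 hold, and let* (AC) *hold at every point of $W$. Then for every $y\in X$ there is $x\in W$ with $f(x)\le f(y)$. In particular, $\mathcal E(f)\subseteq W$.*

*Proof.* Put $\gamma(x):=\max_{j\in[m]}(f_j(x)-f_j(y))$, and assume that $\gamma>0$ on $W$. For $x\in W$ define
$$\mathcal L(x):=\{I\subseteq P\mid\exists z\in X\colon\ \gamma(z)<\gamma(x)\text{ and }f_i(z)<f_i(x)\text{ for all }i\in I\}.$$
This complex contains $\emptyset$, because $\gamma(y)=0$. By continuity it has the openness property required in Lemma 3.1.

Let $J$ be the set of indices attaining the maximum in $\gamma(x)$. Then
$$I\in\mathcal L(x)\iff x\notin\mathcal E_{\rm w}(f_{I\cup J}).$$
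The forward implication holds because $\gamma(z)<\gamma(x)$ forces $f_J(z)<f_J(x)$. Conversely, let $f_{I\cup J}(z)<f_{I\cup J}(x)$. By explicit quasiconvexity these inequalities persist for $z^s:=x+s(z-x)$, $s\in(0,1]$. For small $s$, continuity gives $f_j(z^s)-f_j(y)<\gamma(x)$ also for $j\notin J$.

If $J$ meets $P$, then $\mathcal L(x)$ is therefore a cone. Otherwise $J\subseteq K$ and $\mathcal L(x)=\mathcal L_J(x)$. In both cases $\mathcal L(x)$ is acyclic. Lemma 3.1 yields a nonempty $I$ and $x\in\mathcal E_{\rm w}(f_I)$ with $I\in\mathcal L(x)$, contrary to the definition of $\mathcal L(x)$.

This proves the first statement. If $y\in\mathcal E(f)$, then $f(x)=f(y)$, and so $y\in W$. □

For the converse we use the augmented Tchebycheff scalarization, cf. [21].

**Lemma 3.3.** *Let Assumption 2.2 hold. Suppose that either*

*(a) $f$ is convex and $E:=\mathcal E_{\rm p}(f)$, or*

*(b) all $f_i$ are strictly quasiconvex on $X$ and $E:=\mathcal E(f)$.*

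*If $f_P(x)\le f_P(w)$ implies $f_K(x)\le f_K(w)$ for all $x\in X$ and $w\in E$, then* (AC) *holds at every point of $X$.*

*Proof.* Fix $x\in X$ and a nonempty $J\subseteq K$. Put
$$Q:=\{z\in X\mid f_J(z)<f_J(x)\},\qquad G_i:=\{z\in Q\mid f_i(z)<f_i(x)\},\qquad G:=\bigcup_{i\in P}G_i.$$
If $Q=\emptyset$, then $\mathcal L_J(x)$ is empty and thus acyclic. So let $z^0\in Q$. The hypothesis gives $E\cap Q\subseteq G$. By Lemma 2.4 (ii), it suffices to show that $G\ne\emptyset$ and that the inclusion of every nonempty compact $Z\subseteq G$ into $G$ is null-homotopic.

Let $Z\subseteq G$ be compact, possibly empty. Then $Y:=\operatorname{conv}(Z\cup\{z^0\})$ is a compact subset of $Q$. Choose $\eta>0$ with
$$\max_{j\in J}(f_j(z)-f_j(x))\le-2\eta\ \text{ on }Y,\qquad\min_{i\in P}(f_i(z)-f_i(x))\le-2\eta\ \text{ on }Z. \tag{5}$$
In case (b) let $\varepsilon:=0$. In case (a) choose $\varepsilon>0$ with $\varepsilon\sum_j(\max_Yf_j-\min_Xf_j)\le\eta$. For $z\in Y$ let $R(z)$ be the set of minimizers over $w\in X$ of
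$$\psi(z,w):=\max_{j\in[m]}(f_j(w)-f_j(z))+\varepsilon\sum_{j\in[m]}(f_j(w)-f_j(z)).$$
This set is nonempty and convex. For $w\in R(z)$, the inequality $\psi(z,w)\le\psi(z,z)=0$ gives
$$f_j(w)\le f_j(z)+\eta\quad\text{for all }j\in[m]. \tag{6}$$
Hence the graph of $R$ is bounded. It is closed by continuity, and so it is compact.

Moreover, $R(z)\subseteq E$. In case (b), $\psi(z,\cdot)$ is strictly quasiconvex, so its minimizer is unique and hence efficient. In case (a), let $w\in R(z)$, $u\in X$ and $v:=f(u)-f(w)$. Then
$$0\le\psi(z,u)-\psi(z,w)\le\max_jv_j+\varepsilon\sum_jv_j\le(1+\varepsilon m)\operatorname{loss}(v)-\varepsilon\operatorname{gain}(v),$$
which proves (1) at $w$.

By (5) and (6), $R(z)\subseteq E\cap Q\subseteq G$. The compact graph of $R$ therefore lies in the relatively open set
$$\{(z,w)\in Y\times X\mid w\in G,\ f_j(w)<f_j(z)+2\eta\text{ for all }j\in[m]\}.$$
By Lemma 2.4 (i), this set contains the graph of a continuous map $r\colon Y\to G$. In particular $G\neq\emptyset$.

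For $z\in Z$, choose $i\in P$ attaining the minimum in (5). Then $z$ and $r(z)$ both lie in the convex set $G_i$. So the inclusion $Z\to G$ is homotopic to $r|_Z$ along line segments. The map $r|_Z$ is null-homotopic in $G$, because it extends to the convex set $Y$. □

We can now state the two characterizations.

**Theorem 3.4.** *Let Assumption 2.2 hold, and let all $f_i$ be strictly quasiconvex on $X$. Then the following are equivalent:*

*(i) $f_K$ is weakly redundant.*

*(ii) $f_K$ is redundant.*

*(iii)* (AC) *holds at every $x\in\mathcal E(f_P)$.*

*Proof.* Weakly efficient and efficient solutions coincide for both problems. Hence (i) and (ii) are equivalent, and $\mathcal E(f_P)=W\subseteq\mathcal E(f)$. Lemma 3.2 now shows that (iii) implies (ii).

Assume (ii), and let $w\in\mathcal E(f)=\mathcal E(f_P)$ and $x\in X$ satisfy $f_P(x)\le f_P(w)$. Then $x=w$, since otherwise the midpoint of $x$ and $w$ would dominate $w$ for $f_P$. So Lemma 3.3 gives (iii). □

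**Theorem 3.5.** *Let Assumption 2.2 hold and let $f$ be convex. Suppose that $|K|=1$, or that some $f_i$ with $i\in P$ is strictly convex on $X$. Then:*

*(i) $f_K$ is redundant if and only if, at every $x\in W$,* (AC) *holds and $x$ is efficient either for both $f$ and $f_P$ or for neither.*

*(ii) $f_K$ is properly redundant if and only if, at every $x\in W$,* (AC) *holds and a bound of the form (2) exists either for both $f$ and $f_P$ or for neither.*

*Proof.* Let $\mathcal E_*$ stand for $\mathcal E$ in (i) and for $\mathcal E_{\rm p}$ in (ii). By (2), the second condition says in both cases that $\mathcal E_*(f)\cap W=\mathcal E_*(f_P)$. If (AC) holds on $W$, then $\mathcal E_*(f)\subseteq W$ by Lemma 3.2. This proves sufficiency.

Conversely, let $\mathcal E_*(f)=\mathcal E_*(f_P)$. The second condition is then clear. Let $w\in\mathcal E_{\rm p}(f)$ and $x\in X$ satisfy $f_P(x)\le f_P(w)$. Since $w\in\mathcal E_*(f_P)$, we have $f_P(x)=f_P(w)$, and so $x\in\mathcal E_*(f_P)=\mathcal E_*(f)$.

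If $|K|=1$, then $f(x)$ and $f(w)$ are comparable images of efficient solutions, hence equal. If a retained objective is strictly convex, then $x=w$, since otherwise the midpoint would dominate $w$ for $f_P$. In both cases Lemma 3.3 gives (AC). □

Statement (ii) involves only feasible directions and directional derivatives at points of $W$.

**Remark 3.6.** (i) For $P=\{1,2\}$ and $K=\{3\}$, condition (AC) at $x\in W$ reads as follows: either $x$ minimizes $f_3$, or exactly one of $f_1$ and $f_2$ can be improved together with $f_3$.

(ii) For a linear problem on a polytope, $\mathcal L_J(x)$ depends only on the smallest face containing $x$ and can be computed by linear programming.

(iii) The last hypothesis of Theorem 3.5 cannot be dropped. For $X=[-1,1]^2$, $f(x)=(x_2^2,x_1,-x_1)$ and $K=\{2,3\}$, the function $f_K$ is redundant and properly redundant, but $\mathcal L_{\{2\}}(0)=\{\emptyset\}$.

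The following example shows why (AC) has to involve sets $J$ with several elements.

**Example 3.7.** Let $X=[0,1]^2$, $P=\{1,2\}$ and
$$f(x)=(-x_1+4x_2,\ 4x_1-x_2,\ -2x_1+x_2,\ x_1-2x_2).$$
The two edges of $X$ at the origin minimize $4f_1+f_2=15x_2$ and $f_1+4f_2=15x_1$, respectively. They are thus efficient for $f_P$. They remain efficient when objectives are added, because $f_P$ is injective.

At all other points, $(-1,-3)$ is a feasible descent direction of $f_1,f_2,f_3$, and $(-3,-1)$ is one of $f_1,f_2,f_4$. Efficient solutions of linear problems are properly efficient [5]. Hence $f_3$ is redundant in all three senses for $(f_1,f_2,f_3)$, and so is $f_4$ for $(f_1,f_2,f_4)$.

However, $f_1+f_2+3f_3+3f_4=0$, so $\mathcal E_{\rm p}(f)=X$. Accordingly,
$$\mathcal L_{\{3\}}(0)=\{\emptyset,\{1\}\},\qquad\mathcal L_{\{4\}}(0)=\{\emptyset,\{2\}\},\qquad\mathcal L_{\{3,4\}}(0)=\{\emptyset\}.$$
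Thus, even for linear problems, no condition that compares each removed objective separately with $f_P$, as in [6, Theorems 5.7–5.9], can be both necessary and sufficient.

## 4 Sufficient conditions for redundancy

We now derive conditions that do not mention homology, and we compare them with [6]. For $v\in\mathbb R^m$ and $L\ge1$ consider the estimates
$$\operatorname{gain}(v_K)\le L\operatorname{gain}(v_P),\qquad\operatorname{loss}(v_K)\le L\operatorname{loss}(v_P). \tag{7}$$
They imply
$$\operatorname{gain}(v_P)\le\operatorname{gain}(v)\le L\operatorname{gain}(v_P),\qquad\operatorname{loss}(v_P)\le\operatorname{loss}(v)\le L\operatorname{loss}(v_P). \tag{8}$$

The hypothesis of [6, Theorem 5.9] is that $f_k=\varphi_k\circ f_P$ on $X$ for all $k\in K$, where $\varphi_k$ is monotonically increasing on $\prod_{i\in P}f_i(X)$ and Lipschitz continuous near this set. It implies (7) for all $v=f(z)-f(x)$ with $x,z\in X$, with a single constant $L$. As in [6], this follows by evaluating $\varphi_k$ at the componentwise maximum and minimum of $f_P(x)$ and $f_P(z)$. The next elementary result therefore contains that theorem as the case $S=X$. It needs neither convexity nor continuity.

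**Theorem 4.1.** *Let $S\subseteq X$ be such that every $y\in X$ satisfies $f_P(x)\le f_P(y)$ for some $x\in S$. Suppose that for every $x\in S$ there is $L\geq1$ such that (7) holds for all $v\in f(X)-f(x)$. Then $f_K$ is redundant and properly redundant.*

*Proof.* By (8), a point of $S$ is (properly) efficient for $f$ if and only if it is so for $f_P$. Let $y\in\mathcal E(f)\cup\mathcal E(f_P)$, and choose $x\in S$ such that $v:=f(y)-f(x)$ satisfies $v_P\ge0$. Then $v\ge0$ by (7).

If $y\in\mathcal E(f)$, this gives $v=0$. If $y\in\mathcal E(f_P)$, then $v_P=0$, and again $v=0$ by (7). So $y$ inherits the equivalence from $x$. □

For compact $X$ and continuous $f$ one may take $S=\mathcal E(f_P)$. Each point of $S$ must, however, still be compared with all of $X$. Under Assumption 2.2, Lemma 3.2 replaces this by a local comparison. We describe the feasible descent directions of $f_i$ at $x$ by
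$$D_i(x):=\{z\in X\mid f_i(x+s(z-x))<f_i(x)\text{ for some }s\in(0,1]\}.$$

**Theorem 4.2.** *Let Assumption 2.2 hold, and suppose that*
$$D_k(x)\subseteq\bigcup_{i\in P}D_i(x)\quad\text{for all }x\in W\text{ and }k\in K. \tag{9}$$
*Then $f_K$ is redundant. If in addition all $f_k$, $k\in K$, are strictly quasiconvex on $X$, then $f_K$ is also weakly redundant.*

*Proof.* The inequality defining $D_i(x)$ persists for all smaller $s>0$. Hence $D_i(x)$ is convex and open in $X$, and $x\notin\mathcal E_{\rm w}(f_I)$ holds exactly if $\bigcap_{i\in I}D_i(x)\ne\emptyset$. Let $x\in W$ and $\emptyset\ne J\subseteq K$. By (9), the convex set $Q:=\bigcap_{j\in J}D_j(x)$ is the union of the sets $Q\cap D_i(x)$, $i\in P$. So $\mathcal L_J(x)$ is empty or, by Lemma 2.4 (ii), acyclic. Thus Lemma 3.2 applies.

Let $x\in\mathcal E(f_P)$ and $y\in X$ satisfy $f(y)\le f(x)$. On the segment $[x,y]$ we have $f_P\le f_P(x)$, and hence $f_P=f_P(x)$. So $y\notin D_i(x)$ for all $i\in P$, and (9) gives $f_K(y)\ge f_K(x)$. This shows $\mathcal E(f_P)\subseteq\mathcal E(f)$.

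Now let $y\in\mathcal E(f)\subseteq W$, and assume that some $z\in X$ dominates $y$ for $f_P$. For $i\in P$, the function $g_i(s):=f_i(y+s(z-y))$ satisfies $g_i\le g_i(0)$ on $[0,1]$. At least one $g_i$ is nonconstant. For each nonconstant $g_i$ choose a minimizer $s_i\in(0,1]$. By quasiconvexity, $g_i$ is nonincreasing on $[0,s_i]$.

Let $s$ be the least $s_i$ and put $x:=y+s(z-y)$. Then $x$ dominates $y$ for $f_P$, so $x\in W$. Moreover, $y\notin D_i(x)$ for all $i\in P$. By (9), $f_K(x)\le f_K(y)$, which contradicts $y\in\mathcal E(f)$. Hence $f_K$ is redundant.

For the last statement let $y\in X\setminus W$, and choose $z\in X$ with $f_P(z)<f_P(y)$. Lemma 3.2 gives $x\in W$ with $f(x)\le f(y)$. Since $x\ne y$, the midpoint $u$ of $x$ and $y$ satisfies $f_K(u)<f_K(y)$ and $f_P(u)\le f_P(y)$. By continuity and explicit quasiconvexity, $f(u+s(z-u))<f(y)$ for small $s>0$. Thus $\mathcal E_{\rm w}(f)\subseteq W$, and the reverse inclusion always holds. □

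For proper redundancy we require (7) for directional derivatives only.

**Theorem 4.3.** *Let Assumption 2.2 hold and let $f$ be convex. Suppose that for every $x\in W$ there is $L\ge1$ such that (7) holds for all $v=f'(x;d)$ with $d\in X-x$. Then $f_K$ is redundant and properly redundant.*

*Proof.* By convexity, $z\in D_i(x)$ is equivalent to $f_i'(x;z-x)<0$ for $z\in X$. So the first estimate in (7) gives (9). By Theorem 4.2, $f_K$ is redundant, and therefore $\mathcal E_{\rm p}(f)\subseteq W$. By (2) and (8), a point of $W$ is properly efficient for $f$ if and only if it is so for $f_P$. □

**Remark 4.4.** The hypothesis of [6, Theorem 5.8] implies (9), because a decrease of $f_k$ then forces a decrease of some retained objective. For convex problems, the hypothesis of [6, Theorem 5.9] implies that of Theorem 4.3, by passing to the limit in difference quotients. Example 5.2 below shows that neither implication can be reversed.

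Condition (9) is in turn stronger than (AC) on $W$. For $(f_1,f_2,f_3)$ in Example 3.7, (AC) holds on $W$ by Theorem 3.5, while the direction $(1,1)$ at the origin violates (9).

## 5 Redundancy and gradients

For unconstrained, differentiable and strictly convex problems, the conditions of Theorems 4.2 and 4.3 turn out to be necessary. No rank condition on the gradients is required. A gradient identity like (10) below is imposed on all of $\mathbb R^n$ in [6, Section 6.2] in order to preserve descent directions. For redundancy it is needed only on the reduced efficient set.

**Theorem 5.1.** *Let $X=\mathbb R^n$, and let each $f_i$ be continuously differentiable and strictly convex with bounded sublevel sets. Then the following are equivalent:*

*(i) $f_K$ is weakly redundant.*

*(ii) $f_K$ is redundant.*

*(iii) $f_K$ is properly redundant.*

*(iv) For all $x\in\mathcal E(f_P)$ and $k\in K$ there is $a\in\mathbb R^P_+$ with*
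$$\nabla f_k(x)=\sum_{i\in P}a_i\nabla f_i(x). \tag{10}$$

*Proof.* By Theorem 3.4, (i) and (ii) are equivalent, and we have $W=\mathcal E(f_P)$. If (iv) holds, then at each $x\in W$ the directional derivatives satisfy (7) for any $L\ge1$ that bounds the finitely many sums $\sum_ia_i$. So (ii) and (iii) follow from Theorem 4.3. Each of (ii) and (iii) implies $\mathcal E_{\rm p}(f)\subseteq W$. It remains to deduce (iv) from this inclusion.

For $\lambda\in\mathbb R^m_+\setminus\{0\}$ let $x(\lambda)$ be the unique minimizer of $\lambda^\top f$. This map has a closed graph and takes values in the compact set $\mathcal E_{\rm w}(f)$, so it is continuous. For $\lambda>0$ we have $x(\lambda)\in\mathcal E_{\rm p}(f)$ by [10]. Since $W$ is closed, $x(\lambda)\in W$ for all $\lambda$.

Let $V(x)$ be the matrix with columns $\nabla f_i(x)$, $i\in P$. With the simplex $\Delta$ from the proof of Lemma 3.1, put
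$$\Lambda(x):=\{\nu\in\Delta\mid V(x)\nu=0\}.$$
The map $\Lambda$ has a closed graph and convex values. For $x\in W$ these values are nonempty by Gordan's theorem.

Fix $\bar x\in W$ and $k\in K$. Let $\bar V:=V(\bar x)$, and let $\pi$ be the Euclidean projection onto $\Lambda(\bar x)$. We regard $\Delta$ as a subset of $\mathbb R^m$ and denote the $k$-th unit vector by $u^k$. For $t\in(0,1]$, Kakutani's theorem gives a fixed point $\nu^t\in\Delta$ of
$$\nu\mapsto\Lambda\big(x(\pi(\nu)+tu^k)\big).$$
Put $\mu^t:=\pi(\nu^t)$, $x^t:=x(\mu^t+tu^k)$ and $a^t:=(\nu^t-\mu^t)/t$. Then $V(x^t)\nu^t=0$ and $V(x^t)\mu^t+t\nabla f_k(x^t)=0$. Hence
$$V(x^t)a^t=\nabla f_k(x^t). \tag{11}$$
Since $x(\mu)=\bar x$ for all $\mu$ in the compact set $\Lambda(\bar x)$, we have $x^t\to\bar x$ as $t\to0^+$.

By Hoffman's error bound for linear systems [13], there is $H>0$ with $\|\nu-\pi(\nu)\|\le H\|\bar V\nu\|$ for all $\nu\in\Delta$. Using $\bar V\mu^t=0$ and (11), we obtain
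$$\|a^t\|\le H\|\bar Va^t\|\le H\|\nabla f_k(x^t)\|+H\|\bar V-V(x^t)\|\,\|a^t\|.$$
So $a^t$ stays bounded as $t\to0^+$, and (11) gives $\bar Va^t\to\nabla f_k(\bar x)$. Finally, $\bar Va^t=\bar V\nu^t/t$ lies in the closed cone $\bar V\mathbb R_+^P$. Therefore so does $\nabla f_k(\bar x)$. □

In this class of problems the removed objectives can thus be tested against $f_P$ one at a time, in contrast to Example 3.7. The last example shows that our conditions do not imply order-redundancy.

**Example 5.2.** Let $X=\mathbb R^2$, $K=\{3\}$ and
$$f_1(x)=x_1^2+x_2^2,\qquad f_2(x)=(x_1-1)^2+x_2^2,\qquad f_3(x)=(2x_1-1)^2+e^{x_2}-x_2.$$
On $\mathcal E(f_P)=[0,1]\times\{0\}$ we have $\nabla f_3=2\nabla f_1+2\nabla f_2$. By Theorem 5.1, $f_3$ is redundant in all three senses.

The functions $f_1$ and $f_2$ are even in $x_2$, whereas $f_3(x_1,s)\neq f_3(x_1,-s)$ for $s\ne0$. So $f_3$ is not a function of $f_P$ on any neighbourhood of $\mathcal E(f_P)$, and none of [6, Theorems 5.7–5.9] applies. Moreover,
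$$f(0,0)=(0,1,2),\qquad f(\tfrac12,-1)=(\tfrac54,\tfrac54,1+e^{-1}).$$
These two points are strictly ordered by $f_P$ and incomparable for $f$. Hence $f_3$ is order-redundant in neither sense of [6, Definition 6.1]. Theorem 4.1 does not apply either, since $S$ would have to contain the origin.

## 6 Conclusion and outlook

Under Assumption 2.2, redundancy is decided at the solutions of the reduced problem if the objectives are strictly quasiconvex. The same holds for redundancy and proper redundancy of convex problems if one objective is removed or a retained one is strictly convex. In the unconstrained, differentiable and strictly convex case, a single gradient condition characterizes all three concepts. For these classes, this answers the question in [6] for conditions that do not imply order-redundancy.

Some global assumption is unavoidable in any test confined to $W$, because a change of $f_k$ in a small ball away from $W$ can create a new efficient solution. Likewise, weak redundancy of merely convex problems cannot be decided from first-order data on $W$. For $f_1(x)=x^2$ on $\mathbb R$, the objective $x^2$ is weakly redundant and $\max\{0,|x|-1\}^2$ is not, although both have value and derivative zero on $W=\{0\}$.

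We leave open whether the necessity statement of Lemma 3.3 extends to all explicitly quasiconvex objectives, and how efficiently (AC) can be verified when there are many objectives.

## References

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[2] J. Benoist, *Contractibility of the efficient set in strictly quasiconcave vector maximization*, J. Optim. Theory Appl., 110 (2001), pp. 325–336.

[3] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*, Springer, New York, 1982.

[4] D. Brockhoff and E. Zitzler, *Objective reduction in evolutionary multiobjective optimization: Theory and applications*, Evol. Comput., 17 (2009), pp. 135–166.

[5] M. Ehrgott, *Multicriteria Optimization*, Springer, Berlin, 2 ed., 2005.

[6] G. Eichfelder, T. Gerlach, and C. Kugelmann, *Redundant objectives in multiobjective optimization*, preprint, September 2026.

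[7] S. Eilenberg and D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math., 68 (1946), pp. 214–222.

[8] T. Gal and H. Leberling, *Redundant objective functions in linear vector maximum problems and their determination*, Eur. J. Oper. Res., 1 (1977), pp. 176–184.

[9] B. Gebken, S. Peitz, and M. Dellnitz, *On the hierarchical structure of Pareto critical sets*, J. Global Optim., 73 (2019), pp. 891–913.

[10] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl., 22 (1968), pp. 618–630.

[11] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, *Topology of Pareto sets of strongly convex problems*, SIAM J. Optim., 30 (2020), pp. 2659–2686.

[12] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[13] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

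[14] N. V. Ivanov, *Sperner's lemma, Brouwer's fixed-point theorem, and cohomology*, arXiv:0906.5193.

[15] M. Karzand, *Dimension reduction for comparison and optimization*, arXiv:2612.42036.

[16] A. Löhne and P. Zillmann, *Low-rank multi-objective linear programming*, arXiv:2508.20880.

[17] A. B. Malinowska, *Changes of the set of efficient solutions by extending the number of objectives and its evaluation*, Control Cybern., 31 (2002), pp. 965–974.

[18] A. B. Malinowska, *Weakly and properly nonessential objectives in multiobjective optimization problems*, Oper. Res. Lett., 36 (2008), pp. 647–650.

[19] A. B. Malinowska and D. F. M. Torres, *Computational approach to essential and nonessential objective functions in linear multicriteria optimization*, J. Optim. Theory Appl., 139 (2008), pp. 577–590. Numbering as in arXiv:0706.1192.

[20] F. Neussel and O. Stein, *On image space transformations in multiobjective optimization*, preprint, Optimization Online, 2025.

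[21] R. E. Steuer and E.-U. Choo, *An interactive weighted Tchebycheff procedure for multiple objective programming*, Math. Program., 26 (1983), pp. 326–344.

[22] P. Weidner, *Complete efficiency and interdependencies between objective functions in vector optimization*, ZOR – Methods and Models of Operations Research, 34 (1990), pp. 91–115.

[23] M. Zamani and M. Soleimani-damaneh, *Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches*, arXiv:1907.01965.
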